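\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\PP}{{\mathcal P}}
\newcommand{\LL}{{\mathbf L}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\spn}[1]{\langle #1\rangle}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{coro}[prop]{Corollary}
\newtheorem{theo}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{remark}[prop]{Remark}

\begin{document}
\title[Almost everywhere recovery from Pauli measurements]{The exact number of Pauli measurements for almost everywhere matrix recovery}
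\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $n\times n$ matrices of rank at most $r$ form a variety of dimension $d=2nr-r^2$. Rong, Wang and Xu showed that $d+1$ generic measurements from a suitable continuous family determine almost all of them. We study the same question for the Pauli matrices, the finite family used in quantum tomography, where the known sufficient number of random measurements has order $d\log n$. We prove that $d+1$ randomly chosen Pauli measurements determine almost every matrix of rank $r$, with probability tending to one, uniformly for $1\le r\le n/(\log n)^{C}$. No set of $d$ Pauli measurements does so. In particular, with high probability $2^{k+1}-1$ random Pauli expectation values determine almost every pure state of $k$ qubits among pure states, and no smaller set has this property.
\end{abstract}
\maketitle

\section{Introduction}

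\subsection{Matrix Recovery from Pauli Measurements}

Let $n=2^k$, and let $\PP\subset\C^{n\times n}$ consist of the $n^2$ tensor products of $k$ matrices taken from
\[
\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad
\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
\begin{pmatrix}0&-i\\i&0\end{pmatrix},\quad
\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\]
These are the {\em Pauli matrices}. A subset $\A\subseteq\PP$ defines the measurement map
\[
\LL_\A(X)=\bigl(\Tr(PX)\bigr)_{P\in\A},\qquad X\in\C^{n\times n}.
\]
When $X$ is a state of $k$ qubits, each of these numbers can be estimated by measuring the qubits separately. For this reason, recovering a low rank matrix from a random set of its Pauli coefficients is the standard model of compressed quantum tomography \cite{GLFBE,Gross,Liu}.

Throughout the paper $1\le r<n$, and
\[
\M_r:=\{X\in\C^{n\times n}:\rank X\le r\},\qquad d:=\dim\M_r=2nr-r^2 .
\]
Gross \cite{Gross} proved that any fixed $X\in\M_r$ is recovered with high probability from $O(d\log n)$ random Pauli measurements. He also showed that the logarithm cannot be removed from this statement. The obstruction comes from stabilizer states, which have very few nonzero Pauli coefficients. Such states form a null set, so it remains to ask what is needed for a typical matrix.

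\subsection{Almost Everywhere Recovery from a Finite Family}

We use the following notion of Rong, Wang and Xu \cite{RWX}.

\begin{defi}
A set $\A$ has the {\em almost everywhere rank $r$ recovery property} if, for almost every $X\in\M_r$, the only $X'\in\M_r$ with $\LL_\A(X')=\LL_\A(X)$ is $X'=X$.
\end{defi}

It is shown in \cite{RWX} that fewer than $d$ measurements never have this property, and that $d+1$ generic measurements have it when they are taken from {\em admissible} varieties. Admissibility requires that, for any two distinct matrices in $\M_r$, a generic member of the variety tells them apart. Examples are the matrices of a given rank and the multiples of orthogonal matrices.

The union of the Pauli lines is not admissible, and very large subsets of $\PP$ can fail. The $n^2/2$ Pauli matrices commuting with a fixed $Q\in\PP\setminus\{I\}$ do not distinguish $X$ from $QXQ$. The $n(n+1)/2$ symmetric ones do not distinguish $X$ from $X^T$. The question of this paper is: {\em how many random Pauli measurements are needed to recover almost every matrix of rank $r$? Does the threshold $d+1$ survive when the measurements come from this finite set?}

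\subsection{Related Work}

The bound $\dim+1$ for generic measurements has been developed further in \cite{BGMV,GGU}. As in \cite{RWX}, the measurements there vary in a continuous family. For pure states, Flammia, Silberfarb and Caves \cite{FSC} and Finkelstein \cite{Fin} designed measurements with $2n$ outcomes that identify almost every state. Xu \cite{Xu} recently proved that $2n$ is the minimal number of intensity measurements for almost everywhere phase retrieval in $\C^n$.

For random Pauli measurements, Gross, Liu, Flammia, Becker and Eisert \cite{GLFBE} obtained the bound $O(d\log^2n)$, which was improved to $O(d\log n)$ in \cite{Gross}. Liu \cite{Liu} proved the restricted isometry property with $O(d\log^6n)$ measurements. These results come with efficient algorithms. To our knowledge, even the order $O(d)$ was not known to suffice for almost everywhere uniqueness from random Pauli measurements, for instance when $r=1$.

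We borrow several ideas. Stress matrices as certificates of uniqueness come from rigidity theory, in the work of Connelly \cite{Con} and of Gortler, Healy and Thurston \cite{GHT}. Singer and Cucuringu \cite{SC} carried them over to matrix completion. Lemma \ref{lem:contact} and the mod $2$ degree argument in Theorem \ref{theo:criterion} adapt arguments of \cite{GHT}. The proof of Proposition \ref{prop:span} follows the ``invertibility via distance'' principle of random matrix theory \cite{RV}. The size of the closure of a random set was used for graph rigidity in \cite{LNPR}.

\subsection{Our Contribution}

We show that random Pauli measurements have exactly the same threshold as generic ones.

\begin{theo}\label{theo:main}
Let $n=2^k$, $1\le r<n$ and $d=2nr-r^2$.
\begin{itemize}
\item[\rm(A)] No set of at most $d$ Pauli matrices has the almost everywhere rank $r$ recovery property.
\item[\rm(B)] A uniformly random subset of $\PP$ with $d+1$ elements has the almost everywhere rank $r$ recovery property with probability at least
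\begin{equation}\label{eq:prob}
1-Ck^{70}\sqrt{r/n},
\end{equation}
where $C$ is an absolute constant.
\end{itemize}
\end{theo}

Part (B) is the main result. The probability tends to one uniformly for $1\le r\le n/k^{141}$. Part (A) does not hold for arbitrary measurements, since the $d$ entries in the first $r$ rows and columns determine a generic matrix of rank $r$.

A {\em state} is a positive semidefinite matrix of trace one. The states of rank $r$ form a real manifold of dimension $d-1$.

\begin{theo}\label{theo:states}
Choose $d$ distinct matrices from $\PP\setminus\{I\}$ uniformly at random. With probability at least \eqref{eq:prob}, their expectation values determine almost every state of rank $r$ among all states of rank at most $r$. For any set of fewer than $d$ Pauli matrices, the states of rank $r$ determined in this sense form a null set.
\end{theo}

For pure states the number is $d=2^{k+1}-1$. Both theorems concern uniqueness from exact data, and we make no claim about algorithms or noise. We have not optimized the power of $k$. Ranks proportional to $n$ are not covered by \eqref{eq:prob}.

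The proof follows one integer $j(\A)\ge r$, the smallest corank of a stress matrix, as random measurements are added. First, with high probability this integer cannot lie strictly between $r$ and $n/k^{27}$. Second, once the measurements determine $X$ locally, adding a random measurement almost always lowers $j(\A)$ unless it already equals $r$. Third, a degree count shows that, slightly above the threshold, deleting a random measurement raises it with probability at most $1/2$. Adding and deleting describe the same random process in opposite directions, so the value $r$ is reached within $d+O(k)$ measurements. The gap then lets us delete the extra ones.

Section 2 introduces stresses and the dimension estimates we need. Section 3 contains the results valid for arbitrary sets of Pauli matrices, including Theorem \ref{theo:main}(A). Section 4 treats random sets and proves Theorems \ref{theo:main}(B) and \ref{theo:states}.

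\section{Background from Algebraic Geometry and Rigidity}

The Pauli matrices are Hermitian and unitary, and the matrices $P/\sqrt n$ form an orthonormal basis of $\C^{n\times n}$. A product of two Pauli matrices is a scalar multiple of a Pauli matrix. We have $PQP=\varepsilon(P,Q)Q$, where the signs $\varepsilon(P,Q)$ form a symmetric matrix with orthogonal rows. For nonempty $\A\subseteq\PP$ put
\begin{equation}\label{eq:beta}
\beta_Q(\A):=\frac1{|\A|}\sum_{P\in\A}\varepsilon(P,Q),
\qquad\text{so that}\qquad
\sum_{Q\in\PP}\beta_Q(\A)^2=\frac{n^2}{|\A|}.
\end{equation}
We write $\spn{\A}$ for the complex span of $\A$. The {\em support} of a matrix $Y$ is $\{P\in\PP:\Tr(PY)\ne0\}$.

For any $X\in\C^{n\times n}$ define
\[
T(X):=\{AX+XB:A,B\in\C^{n\times n}\},\qquad E(X):=\{Y:XY=YX=0\}.
\]
The first is the tangent space at $X$ to the manifold of matrices of the same rank. The second is its annihilator under the trace pairing. If $X$ has corank $j$, then $E(X)$ is isomorphic to $\C^{j\times j}$ by a rank preserving map. Hence
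\begin{equation}\label{eq:block}
\dim(\M_\rho\cap E(X))=\rho(2j-\rho),\qquad 0\le\rho\le j.
\end{equation}

\begin{lem}\label{lem:sparse}
For every $\A\subseteq\PP$ and $0\le\rho\le n$ we have $\dim(\spn{\A}\cap\M_\rho)\le2\rho|\A|/n$.
\end{lem}

\begin{proof}
At a generic point $Y$ of an irreducible component, the tangent space of that component lies in $\spn{\A}\cap T(Y)$. The orthogonal projection onto $T(Y)$ has the form $A\mapsto\Pi A+(I-\Pi)A\Pi'$, where $\Pi,\Pi'$ are orthogonal projections of rank at most $\rho$. It maps a unitary matrix to one of squared Frobenius norm at most $2\rho$. The dimension of an intersection of two subspaces is at most the trace of the product of their orthogonal projections. Here that trace is at most $2\rho|\A|/n$.
\end{proof}

A statement holds for {\em generic} $X\in\M_r$ if it holds outside a proper subvariety of the irreducible variety $\M_r$. Since $\PP$ has finitely many subsets, we always take $X$ generic for all of them at once. The set of $X$ determined by $\LL_\A(X)$ is constructible. Thus either it or its complement lies in a proper subvariety, and almost everywhere recovery is the same as generic recovery.

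The positive semidefinite matrices of rank $r$ form a real analytic manifold. Its tangent space at $X$ is the Hermitian part of $T(X)$, which spans $T(X)$ over $\C$. It follows that a proper subvariety of $\M_r$ meets this manifold in a null set. In particular a generic $X$ can be chosen positive semidefinite.

\begin{defi}
A {\em stress} of $\A$ at a matrix $X$ of rank $r$ is an element of $\spn{\A}\cap E(X)$. For generic $X\in\M_r$ set
\[
\rk(\A):=\dim\LL_\A(T(X))=|\A|-\dim\bigl(\spn{\A}\cap E(X)\bigr),
\]
and let $j(\A)$ be the smallest corank of a stress of $\A$ at $X$. We call $\A$ {\em spanning} if $\rk(\A)=d$, and {\em dependent} if $\rk(\A)<|\A|$.
\end{defi}

The function $\rk$ is the rank function of a matroid on $\PP$, and $\rk(\A)$ is the dimension of the closure of $\LL_\A(\M_r)$. We have $r\le j(\A)\le n$, with $j(\A)=n$ exactly when the only stress is zero. Enlarging $\A$ cannot increase $j(\A)$.

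\begin{lem}\label{lem:contact}
Let $j=j(\A)$. There is a closed irreducible cone $Z_\A\subseteq\spn{\A}$ which contains every stress at a generic $X$ and whose generic element has corank $j$. Every $\Omega\in Z_\A$ of corank $j$ satisfies
\begin{equation}\label{eq:contact}
\dim\LL_\A(E(\Omega))\le\codim Z_\A\le r(2j-r)-\bigl(d-\rk(\A)\bigr),
\end{equation}
where the codimension is taken in $\spn{\A}$.
\end{lem}

\begin{proof}
Over the open set of rank $r$ matrices at which the stress space has minimal dimension, the pairs $(X,\Omega)$ with $\Omega$ a stress at $X$ form a vector bundle. It is irreducible, of dimension $d+|\A|-\rk(\A)$. Let $Z_\A$ be the closure of its image under $(X,\Omega)\mapsto\Omega$. The generic element of $Z_\A$ has corank $j$, and the fibre over it lies in $\M_r\cap E(\Omega)$. Now \eqref{eq:block} gives the second inequality.

At a generic $\Omega\in Z_\A$, the tangent space of $Z_\A$ lies in $\spn{\A}\cap T(\Omega)$. This is the annihilator of $E(\Omega)$ in $\spn{\A}$, so its codimension is $\dim\LL_\A(E(\Omega))$. This proves the first inequality for generic $\Omega$. It extends to all $\Omega\in Z_\A$ of corank $j$ by lower semicontinuity of rank.
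\end{proof}

\begin{coro}\label{coro:girth}
Every dependent set of Pauli matrices has more than $rn$ elements.
\end{coro}

\begin{proof}
If $\A$ is dependent, then $j=j(\A)<n$, and \eqref{eq:contact} gives
\[
\dim Z_\A\ge d+1-r(2j-r)=2r(n-j)+1 .
\]
Lemma \ref{lem:sparse} gives $\dim Z_\A\le2(n-j)|\A|/n$.
\end{proof}

\section{Recovery from Pauli Measurements: General Results}

We begin with a criterion for recovery. Its second part also identifies the measurements that fail to lower $j(\A)$.

\begin{theo}\label{theo:criterion}
Let $\A\subseteq\PP$ be spanning, and put
\[
\A^\sharp:=\{P\in\PP:\ j(\A\cup\{P\})=j(\A)\}\supseteq\A .
\]
\begin{itemize}
\item[\rm(A)] If $j(\A)=r$, then $\A$ has the almost everywhere rank $r$ recovery property.
\item[\rm(B)] If $j(\A)>r$, then $\A^\sharp$ does not have this property. If moreover $I\in\A$, then for a generic state $X$ of rank $r$ there is a state $X'\ne X$ of rank at most $r$ with $\LL_{\A^\sharp}(X')=\LL_{\A^\sharp}(X)$.
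\end{itemize}
\end{theo}

\begin{proof}
(A) The closure $W$ of $\LL_\A(\M_r)$ has dimension $d$. For generic $X$, the point $\LL_\A(X)$ is a smooth point of $W$ with tangent space $\LL_\A(T(X))$, and it is not in $\LL_\A(\M_{r-1})$. Suppose that $X'\in\M_r$ has the same measurements. Then $X'$ has rank $r$ and $\LL_\A(T(X'))\subseteq\LL_\A(T(X))$. So every stress at $X$ is a stress at $X'$. A stress of corank $r$ has kernel equal to the range of $X$, and this kernel contains the range of $X'$. Hence $X'-X\in T(X)$. Since $\LL_\A$ is injective on $T(X)$, we get $X'=X$.

(B) Multiplying all measurements on the left by a fixed $Q\in\PP$, and discarding scalar factors, amounts to the substitution $X\mapsto XQ$. This preserves $\rk$, $j$ and the recovery property. We may therefore assume $I\in\A$, and it suffices to prove the statement about states.

Let $X$ be a generic state of rank $r$ and let $j=j(\A)$. The stress space at $X$ is closed under adjoints, so it contains a Hermitian $\Omega$ of corank $j$. The tangent space of $\M_r\cap E(\Omega)$ at $X$ has dimension $r(2j-r)$, and $\LL_\A$ is injective on it. Together with \eqref{eq:contact} this gives
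\begin{equation}\label{eq:equal}
\dim\LL_\A(E(\Omega))=r(2j-r).
\end{equation}

Put $m=r(2j-r)-1\ge2$. Let $K$ be the compact set of states of rank at most $r$ in $E(\Omega)$, and let $K'\subset K$ consist of those of rank less than $r$. Then $K\setminus K'$ is an $m$-dimensional manifold without boundary. The set $K'$ is compact and semialgebraic, and is either empty or of dimension $m-2(j-r)-1\le m-3$. By \eqref{eq:equal} and $I\in\A$, the image $\LL_\A(K)$ lies in a real affine space $H$ of dimension $m$.

The open set $H\setminus\LL_\A(K')$ is connected. Over it, the restriction of $\LL_\A$ to $K$ is a proper smooth map between $m$-manifolds. Its mod $2$ degree is zero because $\LL_\A(K)$ is bounded. If $X$ were the only preimage of $\LL_\A(X)$ in $K$, then $\LL_\A(X)$ would be a regular value in this open set with exactly one preimage. This is impossible, so some $X'\in K\setminus\{X\}$ satisfies $\LL_\A(X')=\LL_\A(X)$.

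Now let $P\in\A^\sharp$. Then $\Omega$ is also a stress of smallest corank for $\A\cup\{P\}$, so \eqref{eq:equal} holds for that set too. Thus $\LL_\A$ and $\LL_{\A\cup\{P\}}$ have the same kernel in $E(\Omega)$. In particular $\Tr(PX')=\Tr(PX)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}(A)]
If $\A$ is not spanning, the generic fibre of $\LL_\A$ on $\M_r$ has positive dimension. If $\A$ is spanning and $|\A|\le d$, then its only stress is zero. Hence $j(\A)=n>r$, and Theorem \ref{theo:criterion}(B) applies.
\end{proof}

Next we bound the effect of deleting a measurement. Fix a generic $X$. For $P\in\A$, the coefficient of $P$ is a linear functional $\omega_P$ on the stress space. Let $\mu(\A)$ be the largest number of elements of $\A$ whose functionals are nonzero and mutually proportional.

\begin{lem}\label{lem:delete}
For every $\A\subseteq\PP$,
\begin{equation}\label{eq:delete}
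\sum_{P\in\A}\bigl(j(\A\setminus\{P\})-j(\A)\bigr)\le(n-r)\mu(\A).
\end{equation}
Moreover, there are at least $\mu(\A)(\mu(\A)-1)$ ordered pairs of distinct $P,Q\in\A$ such that $\A\setminus\{P,Q\}$ is not spanning.
\end{lem}

\begin{proof}
The stress space of $\A\setminus\{P\}$ is $\ker\omega_P$, so elements with $\omega_P=0$ contribute nothing. We may assume that $\kappa:=n-j(\A)>0$. Choose a $\kappa\times\kappa$ minor $f$ that does not vanish identically on the stress space. It is a polynomial of degree $\kappa\le n-r$.

Let $\omega_P\ne0$ and put $\Delta=j(\A\setminus\{P\})-j(\A)$. Fix a stress $\Omega_1$ with $\omega_P(\Omega_1)=1$. Every stress can be written as $\Omega=\Omega_0+\omega_P(\Omega)\Omega_1$ with $\rank\Omega_0\le\kappa-\Delta$. Expand $f(\Omega)$ multilinearly in the columns. Each term with fewer than $\Delta$ columns from $\Omega_1$ vanishes, so $\omega_P^\Delta$ divides $f$. Nonproportional functionals are coprime. Hence the sum of the numbers $\Delta$ over the proportionality classes is at most $\kappa$, which proves \eqref{eq:delete}.

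If $\omega_P$ and $\omega_Q$ are nonzero and proportional, deleting both $P$ and $Q$ lowers the dimension of the stress space by only one. So it lowers $\rk$ by one.
\end{proof}

The next lemma shows that every large set has a stress of small corank. The proof uses the standard resolvent method for Gaussian matrices, as in \cite{HT}.

\begin{lem}\label{lem:dense}
Every nonempty $\A\subseteq\PP$ satisfies $j(\A)\le4n\,(d/|\A|)^{1/3}$.
\end{lem}

\begin{proof}
Write $M=|\A|$, $y=(d/M)^{1/3}$ and $\tau=n^{-1}\Tr$. With independent standard real Gaussian variables $g_P$, set
\[
H=M^{-1/2}\sum_{P\in\A}g_PP,\qquad G=(H-iyI)^{-1}=\sum_{Q\in\PP}G_QQ .
\]
The law of $H$ is invariant under negation and under conjugation by Pauli matrices. Hence $\E G_Q=0$ for $Q\ne I$, and $\E G_I=iv$ with $v=\E\,\tau\bigl(y(H^2+y^2I)^{-1}\bigr)>0$. Gaussian integration by parts gives
\[
1-yv=\E\,\tau(HG)=-\frac1M\sum_{P\in\A}\E\,\tau(PGPG)
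=v^2-\sum_Q\beta_Q(\A)\,\E(G_Q-\E G_Q)^2 .
\]

Put $s_Q=\E|G_Q-\E G_Q|^2$. Since $\|G\|\le1/y$, we have $\sum_Qs_Q\le y^{-2}$. The Gaussian Poincar\'e inequality and Bessel's inequality give
\[
s_Q\le\frac1M\,\E\sum_{P\in\A}|\tau(PGQG)|^2\le\frac1{My^4}.
\]
By \eqref{eq:beta} and the Cauchy--Schwarz inequality,
\[
v^2\le1+\frac{n}{\sqrt M}\cdot\frac1{\sqrt M\,y^3}=1+\frac nd\le2 .
\]
If $\nu$ denotes the number of eigenvalues of $H$ in $[-y,y]$, it follows that $\E\nu\le2yvn\le3yn$.

Let $\Omega$ be the orthogonal projection of $H$ onto the stress space at a fixed generic $X$. That space has codimension at most $d$ in $\spn{\A}$, so $\E\|H-\Omega\|_F^2\le nd/M=ny^3$. Since $\Omega$ has corank at least $j(\A)$, the Eckart--Young theorem gives $\|H-\Omega\|_F^2\ge y^2(j(\A)-\nu)$. Taking expectations, we obtain $j(\A)\le4yn$.
\end{proof}

We now introduce the condition that takes the place of admissibility. From here on,
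\[
j_0:=n/k^{27}.
\]

\begin{defi}
A set $\A\subseteq\PP$ is {\em transversal} if $\spn{\A}$ contains a subspace $V$ with $\dim V\ge2rj_0$ such that, for every nonzero $\Omega\in V$,
\[
E(\Omega)\cap\M_{r+1}\cap\ker\LL_\A=\{0\}.
\]
\end{defi}

Every superset of a transversal set is transversal.

\begin{theo}\label{theo:gap}
Let $k\ge64$ and let $\A$ be transversal.
\begin{itemize}
\item[\rm(A)] If $j(\A)\le j_0$, then $\A$ is spanning and $j(\A)=r$. Hence $\A$ has the almost everywhere rank $r$ recovery property.
\item[\rm(B)] The same conclusions hold if $|\A|\ge k^{82}d$.
\end{itemize}
\end{theo}

\begin{proof}
(A) Let $j=j(\A)$, and suppose that $j>r$ or $\rk(\A)<d$. We claim that every $\Omega\in Z_\A$ of corank $j$ satisfies
\begin{equation}\label{eq:bad}
E(\Omega)\cap\M_{r+1}\cap\ker\LL_\A\ne\{0\}.
\end{equation}
If $j>r$, the cone $E(\Omega)\cap\M_{r+1}$ has dimension $r(2j-r)+2(j-r)-1$, by \eqref{eq:block}. If $j=r$, it has dimension $r^2$, and in this case $\rk(\A)<d$. In both cases \eqref{eq:contact} shows that its dimension exceeds the rank of $\LL_\A$ on $E(\Omega)$. This proves the claim.

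Condition \eqref{eq:bad} is Zariski closed in $\Omega$, since projection along a projective space is a closed map. So it holds on all of $Z_\A$. But the cone $Z_\A$ has codimension less than $2rj_0$ in $\spn{\A}$, and therefore contains a nonzero element of $V$. This contradicts transversality. Recovery follows from Theorem \ref{theo:criterion}(A).

(B) Lemma \ref{lem:dense} gives $j(\A)\le4nk^{-82/3}\le j_0$.
\end{proof}

\section{The Case of Random Pauli Measurements}

Let $P_1,\dots,P_{n^2}$ be a uniformly random ordering of $\PP$, and write
\[
\A_N:=\{P_1,\dots,P_N\}.
\]
Throughout this section $k$ exceeds a sufficiently large absolute constant. The remaining values of $k$ are covered by enlarging $C$ in \eqref{eq:prob}.

\subsection{Random sets are transversal}

We use two published results. The first is a weak form of \cite[Theorem 2.1]{Liu}, where $m\ge C\rho n\log^6n$ suffices.

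\begin{theo}[\cite{Liu}]\label{theo:rip}
Let $1\le\rho\le n$ and $m=\rho nk^7$, and let $Q_1,\dots,Q_m$ be independent and uniform in $\PP$. With probability at least $3/4$, every $Y\in\M_\rho$ satisfies
\[
\tfrac12\|Y\|_F^2\le\frac nm\sum_{i=1}^m|\Tr(Q_iY)|^2\le2\|Y\|_F^2 .
\]
\end{theo}

\begin{theo}[\cite{RBG}]\label{theo:patterns}
Let $f_1,\dots,f_m$ be complex polynomials of degree at most $\Delta$ in $\nu$ variables. The number of distinct sets $\{i:f_i(z)\ne0\}$, for $z\in\C^\nu$, is at most $\binom{m\Delta+\nu}{\nu}\le(m\Delta+1)^\nu$.
\end{theo}

We first record three properties of $\B:=\A_{rn/4}$.

\begin{lem}\label{lem:typical}
Except with probability at most $\frac32\cdot2^{-k^2}$, the following hold.
\begin{itemize}
\item[\rm(i)] Every nonzero $Y\in\ker\LL_\B$ has rank at least $r/k^{10}$.
\item[\rm(ii)] If $Y$ has rank $\rho\le r+1$, then $\{\Omega\in\spn{\B}:\Omega Y=0\}$ has codimension at least $\rho n/k^{10}$ in $\spn{\B}$.
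\item[\rm(iii)] $|\beta_Q(\B)|\le k^{-14}$ for every $Q\ne I$.
\end{itemize}
\end{lem}

\begin{proof}
Generate the random ordering from an infinite sequence of independent uniform samples by discarding repetitions. Then $\B$ contains the first $rn/4$ samples. Among these take $k^2$ disjoint groups, each of size $m=\lfloor rn/(4k^2)\rfloor\ge rn/(5k^2)$.

Consider one group $Q_1,\dots,Q_m$. Apply Theorem \ref{theo:rip} to an initial part of it with $\rho=\lfloor m/(nk^7)\rfloor$, if this number is positive. With probability at least $3/4$, every nonzero matrix annihilated by the group has rank greater than $m/(nk^7)$. This implies (i).

Next extend the group by auxiliary independent samples to length $rnk^7$. By Theorem \ref{theo:rip}, with probability at least $3/4$,
\begin{equation}\label{eq:upper}
\sum_{i=1}^m|\Tr(Q_iY')|^2\le2rk^7\|Y'\|_F^2\qquad\text{for all }Y'\in\M_r .
\end{equation}
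Given $Y$ as in (ii), choose a subspace $W$ of its range with dimension $w=\min(\rho,r)\ge\rho/2$. On the space of matrices $Y'$ with range in $W$, the Hermitian form on the left of \eqref{eq:upper} has trace $mw$ and norm at most $2rk^7$. Its rank is therefore at least $mw/(2rk^7)\ge\rho n/k^{10}$. The trace pairing between this space and $\spn{\B}$ has at least this rank, and every $\Omega$ with $\Omega Y=0$ lies in its kernel. So \eqref{eq:upper} implies (ii).

Each group thus certifies (i) and (ii) with probability at least $1/2$, independently of the others. All groups fail with probability at most $2^{-k^2}$. Finally, Hoeffding's inequality for sampling without replacement shows that (iii) fails with probability at most $2n^2\exp(-n/(8k^{28}))\le2^{-k^2-1}$.
\end{proof}

\begin{prop}\label{prop:trans}
The set $\A_{rn/2}$ is transversal with probability at least $1-2^{1-k^2}$.
\end{prop}

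\begin{proof}
Condition on a set $\B$ satisfying Lemma \ref{lem:typical}. We choose $V$ using only $\B$, and then use the next $rn/4$ measurements to verify transversality. Put
\[
D=\lceil2rj_0\rceil,\qquad j_1=\lceil n/k^{13}\rceil .
\]

{\em Step 1: matrices of large corank.} Let $Z_1$ be the cone of matrices in $\spn{\B}$ of corank at least $j_1$. Let $\Omega$ be a generic point of one of its components, with corank $j\ge j_1$. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $\ker\Omega$ and $\ker\Omega^*$. The tangent space of the component lies in the kernel of the map $A\mapsto\Pi'A\Pi$ on $\spn{\B}$. This map is a contraction, so its rank is at least its squared Hilbert--Schmidt norm. By (iii), that squared norm is
\begin{align*}
\frac1n\sum_{P\in\B}\Tr(\Pi'P\Pi P)
&=\frac{|\B|}{n^2}\sum_{Q\in\PP}\beta_Q(\B)\Tr(Q\Pi)\Tr(Q\Pi')\\
&\ge\frac{|\B|}n\Bigl(\frac{j^2}n-\frac j{k^{14}}\Bigr)\ge\frac{rn}{8k^{26}}\ge D.
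\end{align*}
(This use of small bias is as in \cite{AS}.) Hence $\codim Z_1\ge D$.

{\em Step 2: matrices of small support.} Call $Y$ {\em sparse} if its support has at most $n^2/k^{11}$ elements. Let $Z_2$ be the closure of the set of $\Omega\in\spn{\B}$ such that $\Omega Y=0$ for some sparse $Y$ with $r/k^{10}\le\rank Y\le r+1$. There are finitely many possible supports. By Lemma \ref{lem:sparse}, the sparse matrices of rank $\rho$ therefore form a set of dimension at most $2\rho n/k^{11}$. Counting the dimension of the pairs $(Y,\Omega)$ with the help of (ii), we get
\[
\codim Z_2\ge\min_{\rho\ge r/k^{10}}\Bigl(\frac{\rho n}{k^{10}}-\frac{2\rho n}{k^{11}}\Bigr)\ge\frac{rn}{2k^{20}}\ge D .
\]

Choose a $D$-dimensional subspace $V\subseteq\spn{\B}$ that meets the closed cone $Z_1\cup Z_2$ only at zero. Let $\mathcal Y$ be the set of nonzero $Y\in\M_{r+1}\cap\ker\LL_\B$ that lie in $E(\Omega)$ for some nonzero $\Omega\in V$. By (i) and the choice of $V$, no member of $\mathcal Y$ is sparse.

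{\em Step 3: counting the supports in $\mathcal Y$.} Each nonzero $\Omega\in V$ has corank less than $j_1$. So $\Omega+RR'$ is invertible for generic $R\in\C^{n\times j_1}$ and $R'\in\C^{j_1\times n}$. We can fix $D+1$ pairs $(R,R')$ such that one of them works for each nonzero $\Omega\in V$. Indeed, each new generic pair lowers the dimension of the subset of $V\setminus\{0\}$ on which all earlier pairs fail.

Suppose that $B=\Omega+RR'$ is invertible and $Y\in E(\Omega)\cap\M_{r+1}$. Then $BY=RR'Y$ and $YB=YRR'$, so
\[
Y=B^{-1}R\,(R'YR)\,R'B^{-1}=\operatorname{adj}(B)\,R\,UU'\,R'\operatorname{adj}(B)
\]
for some $U\in\C^{j_1\times(r+1)}$ and $U'\in\C^{(r+1)\times j_1}$. The $n^2$ Pauli coefficients of the right side are polynomials of degree at most $2n$ in $(\Omega,U,U')$. The number of variables is $\nu=D+2(r+1)j_1\le6rn/k^{13}$. By Theorem \ref{theo:patterns}, the number of supports occurring in $\mathcal Y$ is at most
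\[
(D+1)(2n^3+1)^\nu\le2^{5k\nu}\le2^{30rn/k^{12}}.
\]

{\em Step 4: the remaining measurements.} Each of these supports is disjoint from $\B$ and has more than $n^2/k^{11}$ elements. The next $rn/4$ measurements all miss it with conditional probability at most $\exp(-rn/(4k^{11}))$. By a union bound, $\A_{rn/2}$ meets every one of the supports except with probability at most $2^{-k^2-1}$. In that case no member of $\mathcal Y$ lies in $\ker\LL_{\A_{rn/2}}$, so $\A_{rn/2}$ is transversal.
\end{proof}

\subsection{Local recovery from $d$ measurements}

We may assume from now on that $r\le n/k^{140}$, since otherwise \eqref{eq:prob} is negative for $C\ge1$. Put
\[
\eta:=4k^{82}r/n,\qquad\text{so that}\qquad 1/n\le\eta\le4k^{-58}.
\]
Let $N\le n^2/2$. Given $P_1,\dots,P_{N-1}$, the matrix $P_N$ falls in any prescribed set of at most $k^{82}d$ Pauli matrices with probability at most $\eta$.

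We will also read the ordering backwards. Given $P_{N+1},\dots,P_{n^2}$, the set $\A_N$ is known and $P_N$ is uniform in it.

\begin{prop}\label{prop:span}
For every integer $0\le t\le5k$,
\[
\Prob(\A_{d+t}\text{ is not spanning})\le3^{t+1}\bigl(\eta^{t+1}+2^{1-k^2}\bigr).
\]
In particular $\A_d$ is spanning with probability at least $1-4\eta$.
\end{prop}

\begin{proof}
Let $\mathcal F$ be the matroid closure of $\A_{d-1}$, and consider the event that $P_d,\dots,P_{d+t}$ all lie in $\mathcal F$. The set $\mathcal F$ contains $\A_{rn/2}$ and is not spanning. If $\A_{rn/2}$ is transversal, Theorem \ref{theo:gap}(B) gives $|\mathcal F|<k^{82}d$. So the event has probability at most $\eta^{t+1}+2^{1-k^2}$.

Now condition on a set $\A_{d+t}$ that is not spanning, and reveal $P_{d+t},\dots,P_d$ in this order. For $d\le N\le d+t$ the set $\A_N$ is dependent. By Corollary \ref{coro:girth} it contains a circuit with more than $rn\ge N/3$ elements. So with conditional probability at least $1/3$ the matrix $P_N$ lies in this circuit, and then $\rk(\A_{N-1})=\rk(\A_N)$. If this happens at all $t+1$ steps, the event above occurs. Comparing the two estimates proves the proposition.
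\end{proof}

\subsection{Unique recovery from $d+1$ measurements}

\begin{proof}[Proof of Theorem \ref{theo:main}(B)]
Write $J_N=j(\A_N)$ and $\mu_N=\mu(\A_N)$. The sequence $J_N$ is nonincreasing. Put
\[
N_1=d+5k+2,\qquad N_2=N_1+k .
\]
Let $\mathcal E$ be the event that $\A_{rn/2}$ is transversal and that $\A_{N_1}$ remains spanning after any two of its elements are deleted. It depends only on $P_1,\dots,P_{N_1}$. Proposition \ref{prop:trans}, Proposition \ref{prop:span} with $t=5k$, and a union bound over pairs give
\[
\Prob(\mathcal E^c)\le2^{1-k^2}+n^4\,3^{5k+1}\bigl(\eta^{5k+1}+2^{1-k^2}\bigr)\le1/n .
\]
On $\mathcal E$, every $\A_N$ with $N\ge N_1$ remains spanning after two deletions. Lemma \ref{lem:delete} then gives $\mu_N\le1$.

{\em Step 1: adding a measurement.} Let $N_1<N\le N_2$, and suppose that $\mathcal E$ holds and $J_{N-1}>r$. The set $\A_{N-1}^\sharp$ is transversal. By Theorem \ref{theo:criterion}(B) it does not have the recovery property. So it has fewer than $k^{82}d$ elements, by Theorem \ref{theo:gap}(B). Since $J_N=J_{N-1}$ means that $P_N\in\A_{N-1}^\sharp$, we obtain
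\begin{equation}\label{eq:forward}
\Prob(\mathcal E\text{ and }J_N=J_{N-1}>r)\le\eta .
\end{equation}

{\em Step 2: deleting a measurement.} If $\mu_N\le1$, then by \eqref{eq:delete} at most $n-r$ elements of $\A_N$ raise $j$ when deleted. For $N\ge d$ we have $n-r\le N/2$. Revealing $P_{N_2},\dots,P_{N_1+1}$ in this order, we get
\begin{equation}\label{eq:backward}
\Prob(\mu_N\le1\text{ and }J_N<J_{N-1}\text{ for all }N_1<N\le N_2)\le2^{-k}=1/n .
\end{equation}
If $\mathcal E$ holds and $J_{N_2}>r$, then either one of the $k$ events in \eqref{eq:forward} occurs or the event in \eqref{eq:backward} does. Therefore
\begin{equation}\label{eq:N2}
\Prob(J_{N_2}>r)\le k\eta+2/n .
\end{equation}

{\em Step 3: returning to $d+1$ measurements.} For $N\ge d+2$, the second part of Lemma \ref{lem:delete} and Proposition \ref{prop:span} give
\[
\E\,\mu_N(\mu_N-1)\le N^2\,\Prob(\A_{N-2}\text{ is not spanning})\le4\eta N^2 .
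\]
Hence $\E\mu_N\le1+2N\sqrt\eta$. Since $P_N$ is uniform in $\A_N$, inequality \eqref{eq:delete} yields
\[
\E(J_{N-1}-J_N)\le\frac nN\,\E\mu_N\le1+2n\sqrt\eta\le3n\sqrt\eta .
\]
There are at most $7k$ indices $N$ from $d+2$ to $N_2$. By Markov's inequality,
\begin{equation}\label{eq:return}
\Prob(J_{d+1}-J_{N_2}>j_0/2)\le42k^{28}\sqrt\eta=84k^{69}\sqrt{r/n}.
\end{equation}

Outside the events in \eqref{eq:N2} and \eqref{eq:return} we have $J_{d+1}\le r+j_0/2\le j_0$. If in addition $\A_{rn/2}$ is transversal, Theorem \ref{theo:gap}(A) shows that $\A_{d+1}$ has the almost everywhere rank $r$ recovery property. The total probability of failure is at most
\[
84k^{69}\sqrt{r/n}+k\eta+3/n\le k^{70}\sqrt{r/n}.\qedhere
\]
\end{proof}

\subsection{Quantum states}

\begin{proof}[Proof of Theorem \ref{theo:states}]
Multiply every element of $\A_{d+1}$ on the left by $P_1$ and discard scalar factors. The resulting set consists of $I$ and a uniformly random $d$-element subset of $\PP\setminus\{I\}$. This operation preserves the recovery property. So, with probability at least \eqref{eq:prob}, the new set determines every $X\in\M_r$ outside a proper algebraic subcone. By Section 2, that cone meets the states of rank $r$ in a null set. The measurement $I$ has value one on every state and can be omitted.

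For the converse, add $I$ to the given set to obtain $\A$ with $|\A|\le d$. If $\A$ is spanning, then $j(\A)=n>r$. Theorem \ref{theo:criterion}(B) then gives, for almost every state of rank $r$, a second state with the same measurements. If $\A$ is not spanning, then near a generic state the map $\LL_\A$ has constant rank less than $d$ on the $d$-dimensional manifold of positive semidefinite matrices of rank $r$. The fibre through that state has positive dimension, and it consists of states because $I\in\A$.
\end{proof}

\begin{remark}
Each Pauli matrix becomes a real orthogonal matrix after multiplication by $1$ or $i$. A proper subvariety of $\M_r$ meets the real matrices of rank $r$ in a null set. So Theorem \ref{theo:main}(B) also gives almost everywhere recovery in $\R^{n\times n}$. In the stated range, the $d+1$ generic orthogonal measurements of \cite[Theorem 1.2(B)]{RWX} can thus be replaced by $d+1$ random members of a fixed list of $n^2$ signed permutation matrices.
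\end{remark}

\end{document}
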